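\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\x{{\bf x}}
\def\z{{\bf z}}
\def\p{{\bf p}}
\def\g{{\bf g}}
\def\w{{\bf w}}
\def\h{{\bf h}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\be{{\bf e}}
\def\bR{{\bf R}}
\def\D{{\bf D}}
\def\bz{{\boldsymbol\zeta}}
\def\bxi{{\boldsymbol\xi}}
\def\xb{\bar{\x}}
\def\tw{\tilde\omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dev}{dev}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\vspace{.1in}\noindent\underline{#1) \textbf{\emph{#2}}}\ }
\newcommand{\topic}[1]{\vspace{.05in}\noindent$\star$ \underline{\emph{#1}}\ }

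\begin{document}

\title{Phase retrieval with rank $d$ measurements -- \emph{descending} algorithms\\ are optimal from rank three on}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study the recovery of a unit vector in $\mR^N$ from $m$ Gaussian positive semidefinite quadratic measurements of fixed rank $d$. In real and complex phase retrieval, the best known first order methods need strictly more measurements than there are real unknowns. We prove that this gap closes at rank three. For every $d\geq 3$ and every limiting ratio $m/N>1$, randomly initialized gradient descent on a finite schedule of barrier objectives, followed by a subgradient phase, recovers the signal to accuracy $\varepsilon$ in $O(\log(N/\varepsilon))$ steps. For smaller ratios we determine the largest overlap with the signal that any estimator can have, and show that the same descent comes arbitrarily close to it. Thus there is no computational gap at any sample complexity. For $d\leq2$, no stable path of minimizers of the kind that our algorithm follows reaches the ratio $1$, whichever losses are used.

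\vspace*{0.2in} \noindent {\bf Index Terms: Phase retrieval; Rank $d$ measurements; Descending algorithms; Computational gaps}.

\section{Introduction}

A unit vector $\xb\in\mR^N$ is observed through
\begin{equation}\label{eq:model}
y_i=\xb^TA_i^TA_i\xb=R_i^2,\qquad R_i\triangleq\|A_i\xb\|,\qquad i=1,\dots,m,
\end{equation}
where the known matrices $A_i\in\mR^{d\times N}$ have iid standard normal entries. The task is to find $\pm\xb$. This is the rank $d$ phase retrieval (PR) problem of Stojnic \cite{Sto1}. As there, $d$ is fixed, $N=dn$, and $n\rightarrow\infty$. We write
\[
\alpha\triangleq\lim\frac mn,\qquad \delta\triangleq\lim\frac mN=\frac\alpha d .
\]
The question raised in \cite{Sto1} is how large $\alpha$ must be for descending algorithms to solve (\ref{eq:model}). Counting unknowns suggests that no method can go below $\alpha=d$. We show that for $d\geq3$ descent reaches this bound.

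\subsection{A first look at the role of the rank}

Let $z,w$ be independent standard normal vectors in $\mR^d$. For an overlap $\mu\in[0,1)$ set
\begin{equation}\label{eq:scalar}
q=\mu^2,\qquad v=r^2=1-q,\qquad R=\|z\|,\qquad \omega=\mu z+rw,\qquad \tw=rz-\mu w .
\end{equation}
Then $\omega$ and $\tw$ are independent, and $z=\mu\omega+r\tw$. Here $\omega$ is the prediction of $z=A_i\xb$ made by an estimate with overlap $\mu$, and $\tw$ is its normalized error. The part of this error that the measurement explains is
\begin{equation}\label{eq:psi}
\Psi(q)\triangleq\mE\big\|\mE[\tw\,|\,\omega,R]\big\|^2 .
\end{equation}
The fixed point equation of Bayes approximate message passing (AMP) is $q=\delta\Psi(q)$. To reach $\delta=1$ one therefore wants $\Psi(q)>q$ on all of $(0,1)$. A formal expansion, which we use only as a guide, gives $1-\Psi(q)\approx\frac{d-1}{2(d-2)}(1-q)$ near $q=1$. This singles out $d=3$ as the borderline case.

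\subsection{Relevant prior work}

\topic{Rank one measurements:} In real PR, weak recovery starts at $\delta=1/2$ \cite{MM}, and full recovery is possible in principle above $\delta=1$. Bayes AMP needs $\delta\approx1.13$ \cite{BKMMZ,MV}, and attains this value from a random start \cite{CSX}. It is optimal among first order methods with a bounded number of iterations \cite{CMW,MW}. A similar gap was found in the complex case \cite{MLKZ}. Lattice reduction avoids the gap for noiseless real measurements \cite{SZB}, by using the fact that the missing phases are signs.

\topic{Higher rank measurements:} Random duality is used in \cite{Sto2,Sto1} to bound the amplitude loss from below at each overlap. From the shape of this bound, \cite{Sto1} predicts a transition at $\alpha\approx2.79$ for $d=2$, lowered to at most $2.5$ by lifting. The convergence theorems we know of have unspecified constants. Examples are $m=O(N\log^2N)$ for random projections of bounded rank \cite{LGW} and $m=O(N)$ for full rank Gaussian matrices \cite{HGD}.

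\topic{Methods that we build on:} Our losses are forms of the TAP free energy. Obtaining a loss by inverting a Moreau envelope goes back to \cite{BBEY,AG}. Local convexity of TAP free energies was proved in other models in \cite{CFM,Cel}. Kac--Rice counts for empirical risks were developed in \cite{MBB,AMS,MS}. In particular, the determinant formula and the proximal change of variables in Lemma \ref{lem:count} are due, for $d=1$, to Montanari and Saeed \cite{MS}. The replicon condition also appears in \cite{VDGK}. Our final phase is the Polyak method of \cite{DDP} (see also \cite{DR}), and our converse is an area argument in the spirit of \cite{MMU,RP}.

\subsection{Our contributions}

\begin{itemize}
\item For every $d\geq3$ we locate the exact recovery transition at $\alpha=d$ and attain it by descent. For $\alpha<d$ we find the optimal overlap and approach it by descent (Theorem \ref{thm:main}).
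\item We give conditions under which non-convex objectives have a chain of overlapping convex basins. Every descending algorithm with short steps that starts in this chain stays in it (Theorem \ref{thm:track} and Section \ref{sec:alg}).
\item We prove that $\Psi(q)/q$ is strictly decreasing for all $d\geq3$ (Theorem \ref{thm:rank}), and that this property is what makes the basins convex (Section \ref{sec:path}). No numerical evaluation is used.
\item We show that for $d\leq2$ no choice of losses satisfies these conditions down to $\alpha=d$ (Section \ref{sec:low}).
\end{itemize}

\section{Analysis of \emph{descending} algorithms}

Let $Z(h)=\mE e^{h\vartheta_1}$, with $\vartheta$ uniform on the unit sphere of $\mR^d$. For $c\in(0,1)$ and $\omega\in\mR^d$ define
\[
\Theta_c(\omega,R)=\frac{1-c}{c}\log Z\Big(\frac{\sqrt c\,R\|\omega\|}{1-c}\Big),\qquad \Theta_0(\omega,R)=\frac{R^2\|\omega\|^2}{2d}.
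\]
Given $a,\beta,\epsilon>0$, we minimize over the unit sphere
\begin{equation}\label{eq:obj}
\textbf{\emph{Barrier objective:}}\qquad F(\x)=\frac1N\sum_{i\leq\beta N}\ell(A_i\x,R_i),\qquad \ell(p,R)=\Xi^*(p,R)-\frac{\|p\|^2}2,
\end{equation}
where $\Xi^*$ is the Legendre transform, in the first argument, of
\begin{equation}\label{eq:pot}
\Xi(\omega,R)=a\Big(\Theta_c\big(\omega,\min(R,1/\epsilon)\big)+\frac\epsilon2\|\omega\|^2\Big).
\end{equation}
The parameter $\epsilon$ only smooths the loss. For $\epsilon=0$ and $a=1$, the function $\Xi^*$ is a barrier for the constraint $c\|A_i\x\|^2<y_i$. At $c=0$, the objective becomes the quadratic form of the spectral initializer with weights $1-d/y_i$ used in \cite{Sto1}.

A \emph{schedule} is a finite list $F_0,\dots,F_J$ of such objectives, with parameters independent of $N$. In our schedules $c$ grows from $0$ and measurements are added gradually. The algorithm starts from a uniformly random unit vector, and for $j=0,\dots,J$ it makes $\lceil C\log N\rceil$ steps
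\begin{equation}\label{eq:gd}
\x\leftarrow\frac{\x-\gamma_0\nabla F_j(\x)}{\|\x-\gamma_0\nabla F_j(\x)\|}.
\end{equation}
Let $A\in\mR^{dm\times N}$ be the stack of the $A_i$. A step costs one product with each of $A$ and $A^T$, and at most $m$ inversions of monotone scalar functions. The final phase uses
\begin{equation}\label{eq:polyak}
f_1(\x)=\frac1N\sum_{i\leq m}\big|\|A_i\x\|^2-y_i\big|,\qquad \x\leftarrow\x-\frac{f_1(\x)}{\|\bxi\|^2}\bxi,\qquad
\bxi=\frac2N\sum_{i\leq m}\mathrm{sign}(\|A_i\x\|^2-y_i)A_i^TA_i\x,
\end{equation}
and stops if $f_1(\x)=0$. Below, ``whp'' means with probability tending to one.

\begin{theorem}\label{thm:main}
Let $d\geq3$. The map $q\mapsto q/\Psi(q)$ is an increasing bijection from $(0,1)$ to $(\frac12,1)$. Let $q_d(\delta)$ be its inverse, extended by $0$ for $\delta\leq\frac12$ and by $1$ for $\delta\geq1$.
\begin{itemize}
\item[(i)] For every $0<q<q_d(\delta)$ there are a schedule and constants $C,\gamma_0$ such that, for every unit $\xb$, the output $\hat\x$ of (\ref{eq:gd}) satisfies $\ip{\hat\x}{\xb}^2\rightarrow q$ in probability.
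\item[(ii)] Let $\delta>1$ and let $q$ be close enough to $1$. There is $c_1>0$ such that whp the iterates of (\ref{eq:polyak}) started from $\hat\x$ satisfy $\min_\pm\|\x^{(t)}\pm\xb\|\leq e^{-c_1t}$ for all $t\geq0$.
\item[(iii)] Let $\xb$ be uniform on the sphere. For every unit norm estimator $\hat\x$, efficient or not, and every $\varepsilon>0$, whp $\ip{\hat\x}{\xb}^2\leq q_d(\delta)+\varepsilon$.
\end{itemize}
\end{theorem}

The first assertion and part (i) are proved in Section \ref{sec:rank}. Parts (ii) and (iii) are proved in Section \ref{sec:opt}.

\subsection{Stable paths of minimizers}

In this section $d\geq1$, and $\Xi(\omega,R)$ is any function that is even, convex, and $C^3$ in $\omega$, with $\Xi(0,R)=0$. The objective is still (\ref{eq:obj}). In the model (\ref{eq:scalar}) put
\[
p=\nabla\Xi(\omega,R),\quad g=\omega-p,\quad Q=I-\nabla^2\Xi(\omega,R),\quad \zeta=\frac{z-\mu p}{r}=\tw+\frac\mu rg,\quad \lambda=-\beta\mE\ip pg .
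\]
We call the triple $(\Xi,\mu,\beta)$ \emph{balanced} if
\begin{equation}\label{eq:bal}
\beta\mE\|g\|^2=r^2,\qquad \mE\ip g\zeta=0,
\end{equation}
and \emph{stable} if
\begin{equation}\label{eq:stab}
\Delta_1\triangleq1-\beta\mE\tr Q^2>0,\qquad \Delta_2\triangleq\lambda+\beta\mE\,\zeta^TQ\zeta>0 .
\end{equation}
The first inequality is the replicon condition. The second controls curvature in the direction of $\xb$. Balance implies
\begin{equation}\label{eq:stein}
\beta\mE\ip g\tw=-\mu r,\qquad \beta\mE\ip g\omega=r^2-\lambda,\qquad \lambda+\beta\mE\tr Q=1.
\end{equation}
The last identity follows from the first two, because $\mE\ip gw=r\mE\tr Q$ and $w=r\omega-\mu\tw$.

A \emph{stable path} is a family of balanced and stable triples $(\Xi_\tau,\mu_\tau,\beta_\tau)$, $\tau\in[0,1]$, such that:
\begin{itemize}
\item $\mu_\tau\in(0,1)$ and $\beta_\tau\in(0,\delta)$ are continuous, and $\nabla^2\Xi_\tau(\omega,R)$ is continuous in $(\tau,\omega,R)$;
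\item $K^{-1}I\preceq\nabla^2\Xi_\tau\preceq KI$ and $\|\nabla^3\Xi_\tau\|\leq K$ for some constant $K>1$;
\item $\Xi_0$ has the form $\psi(R)\|\omega\|^2$.
\end{itemize}

\begin{theorem}\label{thm:track}
For a stable path there are $\kappa,\rho>0$ with the following property. Let $\rho'>0$, let $J$ be a large enough constant, and let $F_j$ be the objective at $\tau=j/J$. Whp there are unit vectors $\x_0,\dots,\x_J$ such that:
\begin{itemize}
\item[(a)] $\x_0$ is a bottom eigenvector of the quadratic form $2F_0$, with spectral gap at least $\kappa$;
\item[(b)] $\x_j$ is a critical point of $F_j$ on the sphere, and the spherical Hessian of $F_j$ is at least $\kappa/2$ within distance $\rho$ of $\x_j$;
\item[(c)] $\|\x_{j+1}-\x_j\|\leq\rho'$.
\end{itemize}
Moreover, $\ip{\x_j}{\xb}\rightarrow\mu_{j/J}$ in probability.
\end{theorem}

Besides standard Gaussian concentration, the proof uses two known results.

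\topic{Gordon's comparison \cite{Gor,TOH}:} Let the matrix $G$ and the vectors $\bu,\h$ be independent and standard normal, with $\bu$ in the range space of $G$ and $\h$ in its domain. For every compact set $T$,
\begin{equation}\label{eq:gordon}
\mP\big(\exists(\bv,\bxi)\in T:\ G\bv=\bxi\big)\leq2\mP\big(\exists(\bv,\bxi)\in T:\ \big\|\bxi-\|\bv\|\bu\big\|\leq\|\bv\|\|\h\|\big).
\end{equation}
This is the Gaussian min-max theorem applied to $\min_T\max_{\|\be\|=1}\be^T(G\bv-\bxi)$.

\topic{Weighted Wishart spectra \cite{SB,SC}:} Let $G$ be standard normal, with $N-O(1)$ columns and proportionally many rows. Let $\D$ be deterministic, symmetric, and bounded in norm, and suppose that its eigenvalue counting measure divided by $N$ tends to $\nu$. Then the spectral distribution of $G^T\D G/N$ has a deterministic limit $\varrho$. Put $\Lambda(s)=\frac1s-\int\frac{t}{1+st}d\nu(t)$. If $s>0$, $1+st>0$ on the support of $\nu$, and $\Lambda'(s)<0$, then
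\begin{equation}\label{eq:sc}
-\Lambda(s)\notin\mathrm{supp}\,\varrho,\qquad \int\frac{d\varrho(u)}{u+\Lambda(s)}=s .
\end{equation}

The proof has four steps. Throughout, $C_0=\sqrt{d\delta}+2$, so that $\|A\|\leq C_0\sqrt N$ whp. We omit the index $\tau$ when it is fixed.

\step{1}{Algebraic characterization:} Let $k=\lfloor\beta N\rfloor$. For a unit $\x$ with $\mu_\x=\ip\x\xb\in(0,1)$, set
\[
r_\x=\sqrt{1-\mu_\x^2},\qquad \p=A\x,\qquad \z=A\xb,\qquad \bz=(\z-\mu_\x\p)/r_\x .
\]
Let the vector $\g$ have blocks $\nabla\ell(\p_i,R_i)$, and let the block diagonal matrix $\D$ have blocks $\nabla^2\ell(\p_i,R_i)$. Blocks with $i>k$ are zero. Note that $(K^{-1}-1)I\preceq\D\preceq(K-1)I$. Let $G$ be the restriction of $A$ to $\{\x,\xb\}^\perp$. For fixed $\x$ it is independent of $(\p,\z)$. The spherical gradient and Hessian are
\[
\grad F(\x)=\frac1N[\bz,G]^T\g,\qquad H_\x=\frac1N[\bz,G]^T\D[\bz,G]+\lambda_\x I,\qquad \lambda_\x=-\frac{\ip\p\g}N .
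\]
For $S\subset\{1,\dots,m\}$, define $\D^S$ and $H_\x^S$ by replacing the blocks in $S$ with $(K^{-1}-1)I$. Also set
\[
s_\x=\frac{r_\x\sqrt N}{\|\g\|},\qquad \w=\frac{\p+s_\x\g-\mu_\x\z}{r_\x}.
\]
Consider the empirical laws of $(\z_i,\w_i)_{i\leq k}$ and of $(\z_i,\w_i)_{i\leq m}$. Let $\dev(\x)$ be the larger of their Wasserstein-2 distances from $\mathcal N(0,I_{2d})$.

For a matrix $D$ write $D_{[s]}=D(I+sD)^{-1}$. In the model (\ref{eq:scalar}) take $D=\nabla^2\ell(p,R)$, so that $D_{[1]}=Q$. By (\ref{eq:stein}), the function $\lambda+\beta\mE\tr D_{[s]}-1/s$ vanishes at $s=1$, and its derivative there is $\Delta_1$. By compactness there are $s_1>1$ and $\kappa>0$ such that $s_1(1-K^{-1})<1$ and, for all $\tau$, each of
\begin{equation}\label{eq:margins}
1-\beta s_1^2\mE\tr D_{[s_1]}^2,\qquad \lambda+\beta\mE\tr D_{[s_1]}-\frac1{s_1},\qquad \lambda+\beta\mE\,\zeta^TD_{[s_1]}\zeta
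\end{equation}
exceeds $10\kappa$. The \emph{empirical versions} of these margins use $\lambda_\x,\D,\bz$ and the factor $1/N$ in place of $\lambda,D,\zeta$ and $\beta\mE$.

For $0<s\leq s_1$ let $M_s(\omega,R)=\min_p\{\ell(p,R)+\|p-\omega\|^2/(2s)\}$, and define
\[
\phi(\theta,s)=\beta\mE M_s(z\sin\theta+w\cos\theta,R)-\frac{\cos^2\theta}{2s}.
\]
With $g_s=\nabla M_s$, and with $\tw$ taken at overlap $\sin\theta$, we have
\begin{equation}\label{eq:dphi}
\phi_s=\frac{\cos^2\theta}{2s^2}-\frac\beta2\mE\|g_s\|^2,\qquad \phi_\theta=\beta\mE\ip{g_s}\tw+\frac{\sin\theta\cos\theta}{s}.
\end{equation}
Since $g_1=g$, both vanish at $(\sin\theta,s)=(\mu,1)$. At this point $\nabla g_s=Q$ and $\partial_sg_s=-Qg$. Put $b=\beta\mE g^T(I-Q)g>0$, $b_1=\beta\mE\zeta^TQg$, and $t=\mu/r$. Substituting $\tw=\zeta-tg$ gives
\[
\phi_{ss}=-b,\qquad \phi_{\theta s}=-b_1-tb,\qquad \phi_{\theta\theta}=\Delta_2-2tb_1-t^2b .
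\]
The determinant is $-(b\Delta_2+b_1^2)<0$. The second derivatives are continuous in $(\tau,\theta,s)$. Hence there is $\eta_0>0$, independent of $\tau$, such that $\phi$ has no other critical point with $|\sin\theta-\mu|+|s-1|\leq\eta_0$. We also require $3\eta_0<\min(s_1-1,\mu_\tau,1-\mu_\tau)$ for all $\tau$.

We call $\x$ \emph{admissible} if $|\mu_\x-\mu|+|s_\x-1|\leq\eta_0$ and the first two empirical margins are at least $\kappa$. We call it \emph{weakly admissible} if this holds with $2\eta_0$ and $\kappa/2$.

\step{2}{Counting admissible minimizers:} Let $\mathcal T_\x$ be the event that $\|A\|\leq C_0\sqrt N$, $\x$ is weakly admissible, $\|\grad F(\x)\|\leq N^{-2}$, and $H_\x\succ0$. Let $\mathcal F_\x$ be generated by $\p$, $\z$, and $G^T\g$. Given $\mathcal F_\x$, the projection $G_0$ of $G$ onto $\g^\perp$ is a standard normal map into $\g^\perp$. On $\mathcal T_\x$ we have $\|G-G_0\|=o(1)$. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$.

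\begin{lemma}\label{lem:count}
Let $\sigma=N^{-6}$ and let $\gamma>0$ be fixed. Let $\mathcal E_\x\subset\mathcal T_\x$ be jointly measurable events. Suppose that either (A) $\dev(\x)\geq\gamma$ on $\mathcal E_\x$ for all $\x$, or (B) $\mP(\mathcal E_\x|\mathcal F_\x)\leq e^{-\gamma N}$ for all $\x$. Then, with $d\x$ the surface measure,
\begin{equation}\label{eq:count}
\mE\int\varphi_\sigma(\grad F(\x))\det H_\x\,{\bf 1}_{\mathcal E_\x}\,d\x\longrightarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$. Split the range of $s_\x$ into finitely many intervals of length $\varepsilon$. It suffices to treat one of them. Let $s$ be its midpoint, so that $s<s_1$.

We first show that on $\mathcal T_\x$, outside an event of conditional probability $e^{-\Omega(N^2)}$ given $\mathcal F_\x$,
\begin{equation}\label{eq:det}
\det H_\x\leq e^{N(\lambda_\x s-1+\varepsilon)}s^{-N}\det(I+s\D).
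\end{equation}
Take any sequence of weakly admissible data along which $\lambda_\x\rightarrow\lambda_*$ and the spectrum of $\D$ has a limit $\nu$. The function $s'^2\Lambda'(s')=-1+\int(\frac{s't}{1+s't})^2d\nu$ is nondecreasing in $s'$. The first margin therefore gives $\Lambda'<0$ on $(0,s_1]$. The second margin gives $\lambda_*\geq\Lambda(s_1)+\kappa/2$. By (\ref{eq:sc}), $u+\lambda_*\geq\kappa/2$ on the support of $\varrho$, and
\begin{equation}\label{eq:logpot}
\int\log(u+\lambda_*)d\varrho(u)=\min_{0<s'\leq s_1}\Big\{\lambda_*s'-1-\log s'+\int\log(1+s't)d\nu(t)\Big\}.
\end{equation}
Indeed, both sides have derivative $\Lambda^{-1}(\lambda_*)$ in $\lambda_*$, and both equal $\log\lambda_*+o(1)$ as $\lambda_*\rightarrow\infty$.

Let $f(u)=\log\min(\max(u,\kappa/2),C)$, with $C$ a large constant. On $\mathcal T_\x$, interlacing gives
\[
\log\det H_\x\leq\tr f(G_0^T\D G_0/N+\lambda_\x I)+O(1).
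\]
The matrix $G_0$ differs from a standard normal matrix by rank one, so this trace divided by $N$ tends in probability to (\ref{eq:logpot}). By the Hoffman--Wielandt inequality, the trace is $O(1)$-Lipschitz in $G_0$, in Frobenius norm, on the set $\|G_0\|\leq C_0\sqrt N$. Gaussian concentration for a Lipschitz extension proves (\ref{eq:det}). The estimate is uniform because the sequence was arbitrary. The integral in (\ref{eq:count}) is always at most $e^{O(N\log N)}$, so the exceptional event is negligible.

Next we integrate out $G^T\g$. Given $(\p,\z)$, it has law $\mathcal N(0,\|\g\|^2I_{N-2})$, so
\[
\mE[\varphi_\sigma(\grad F(\x))\,|\,\p,\z]\leq\sigma^{-1}\Big(\frac{2\pi r_\x^2}{Ns_\x^2}\Big)^{-(N-2)/2}.
\]
The slice of the sphere at overlap $\mu_\x$ has measure $(2\pi e/N)^{N/2}e^{o(N)}r_\x^{N-3}d\mu_\x$. The product of these two factors and the right side of (\ref{eq:det}) is
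\begin{equation}\label{eq:weight}
e^{N(\lambda_\x s-1/2+O(\varepsilon))}\det(I+s\D)\,d\mu_\x .
\end{equation}

It remains to integrate over $\p$, whose law given $\z$ is $\mathcal N(\mu_\x\z,r_\x^2I)$. We have $\p-\mu_\x\z=r_\x^2\p-\mu_\x r_\x\bz$, and $|\ip\g\bz|\leq1/N$ on $\mathcal T_\x$. Hence
\[
\frac{\|\p-\mu_\x\z\|^2}{2r_\x^2}=\frac{\|\p+s\g-\mu_\x\z\|^2}{2r_\x^2}+N\Big(\lambda_\x s-\frac12+O(\varepsilon)\Big).
\]
The last term cancels the exponential in (\ref{eq:weight}). The map $\p\mapsto\p+s\g$ is a diffeomorphism with Jacobian $\det(I+s\D)$. Thus, up to a factor $e^{O(\varepsilon N)}$, the weighted law of $(\z,\w')$ is dominated by the standard normal law, where $\w'=(\p+s\g-\mu_\x\z)/r_\x$.

In case (B), the integration over $G_0$ contributes a further factor $e^{-\gamma N}$. In case (A), note that $\|\w-\w'\|=O(\varepsilon\sqrt N)$, so one of the two empirical laws of $(\z_i,\w_i')$ is $\gamma/2$-far from normal. This has normal probability $e^{-\Omega(N)}$, at a rate independent of $\varepsilon$. Indeed, Wasserstein-2 closeness is implied by closeness of the second moment and of finitely many bounded test averages. In both cases a small $\varepsilon$ gives (\ref{eq:count}).
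\end{proof}

\step{3}{Curvature via the random dual:}

\begin{lemma}\label{lem:typ}
There is $\eta>0$, independent of $\tau$, with the following property. Fix $\tau$, and let $\x$ be a random point that whp is an admissible critical point with $H_\x\succeq I/N$. Then $\dev(\x)\rightarrow0$, $\mu_\x\rightarrow\mu$, and $s_\x\rightarrow1$ in probability. Moreover, whp $H_\x^S\succeq\kappa I$ for all $|S|\leq\eta N$.
\end{lemma}

\begin{proof}
Consider the ball of radius $N^{-3}$ around $\x$. The event $\mathcal T_{\x'}$ holds at all its points $\x'$. The quantities $\dev(\x')$, $\mu_{\x'}$, $s_{\x'}$, and the eigenvalues of $H^S_{\x'}$ vary by $o(1)$ over it. The third derivative of $F$ is $O(\|A\|^3/N)=O(\sqrt N)$. So in normal coordinates, the gradient transported to $\x$ has differential $H_\x+O(N^{-5/2})$. This map is injective, its image contains the ball of radius $N^{-4}/2$ around zero, and its Jacobian is $(1+o(1))\det H_{\x'}$. Therefore the integral of $\varphi_\sigma(\grad F)\det H$ over the ball is at least $1/2$. Markov's inequality and case (A) of Lemma \ref{lem:count} give $\dev(\x)\rightarrow0$.

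For $i\leq k$ we have $\g_i=g_{s_\x}(\mu_\x\z_i+r_\x\w_i,R_i)$. The equations $\|\g\|^2/N=r_\x^2/s_\x^2$ and $\ip\g\bz=0$ say that the empirical versions of (\ref{eq:dphi}) vanish at $(\sin\theta,s)=(\mu_\x,s_\x)$. The integrands are continuous and grow at most quadratically. Every limit point of $(\mu_\x,s_\x)$ is therefore critical for $\phi$, and so equals $(\mu,1)$.

For the last claim, we verify case (B) of Lemma \ref{lem:count}, now for deterministic $\x$, with
\[
\mathcal E_\x=\mathcal T_\x\cap\big\{\dev(\x)+|\mu_\x-\mu|+|s_\x-1|\leq\gamma_1\big\}\cap\Big\{\min_{|S|\leq\eta N}\lambda_{\min}(H_\x^S)\leq2\kappa\Big\}.
\]
The middle event is $\mathcal F_\x$-measurable. For small $\gamma_1$, it makes the empirical margins exceed $9\kappa$. We also have
\begin{equation}\label{eq:ui}
\|\p_i\|+\|\bz_i\|\leq C(\|\z_i\|+\|\w_i\|).
\end{equation}
So for small $\eta$ and $\gamma_1$, the margins still exceed $8\kappa$ when $\D$ is replaced by any $\D^S$ with $|S|\leq\eta N$.

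Fix $S$. If $\mathcal T_\x$ holds and $\lambda_{\min}(H_\x^S)\leq2\kappa$, then there is a unit vector $(t,\bv)$ for which $\bxi=t\bz+G_0\bv$ satisfies $\|\bxi\|\leq2C_0\sqrt N$ and $\lambda_\x+\bxi^T\D^S\bxi/N\leq3\kappa$. By (\ref{eq:gordon}), at the cost of a factor $2$ we may replace the equation for $\bxi$ by
\[
\|\bxi-\bxi_0\|\leq\|\bv\|\|\h\|,\qquad \bxi_0=t\bz+\|\bv\|\bu,
\]
with $\bu$ standard normal in $\g^\perp$. The minimum over $\bxi$ of $\bxi^T\D^S\bxi+\|\bxi-\bxi_0\|^2/s_1$ is $\bxi_0^T\D^S_{[s_1]}\bxi_0$. Hence
\begin{equation}\label{eq:dual}
\lambda_\x+\frac{\bxi^T\D^S\bxi}{N}\geq
t^2\Big(\lambda_\x+\frac{\bz^T\D^S_{[s_1]}\bz}N\Big)
+\|\bv\|^2\Big(\lambda_\x+\frac{\bu^T\D^S_{[s_1]}\bu}N-\frac{\|\h\|^2}{s_1N}\Big)
+2t\|\bv\|\frac{\bz^T\D^S_{[s_1]}\bu}N .
\end{equation}
The first coefficient is the third margin. The second concentrates around the second margin, and the cross term concentrates around zero. So the right side is at least $7\kappa$ for all $(t,\bv)$, except with probability $e^{-c_2N}$, where $c_2>0$ does not depend on $\tau$, $\eta$, or $S$. For small $\eta$ there are at most $e^{c_2N/2}$ sets $S$. This proves (B), and the ball argument above finishes the proof.
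\end{proof}

\step{4}{Entering and following the path:}

\begin{lemma}\label{lem:start}
At $\tau=0$, whp the form $2F$ has spectral gap at least $\kappa$, and its bottom eigenvector, suitably signed, is admissible.
\end{lemma}

\begin{proof}
Here $\ell=f(R)\|p\|^2/2$ for a bounded $f$, so $\D$ is diagonal and depends only on $\z$. For small $t=(t_1,t_2)$ put
\[
\D_t=\D+t_2\D^2,\qquad Y_t=\frac1NA^T\D_tA+t_1\xb\xb^T,\qquad f_{t,s}=\frac{f+t_2f^2}{1+s(f+t_2f^2)} .
\]
Let $W$ be the restriction of $A$ to $\xb^\perp$, and let $Y'=W^T\D_tW/N$. The argument for (\ref{eq:dual}), applied to $W$ and without the term $\bz$, gives $Y'+\lambda I\succeq7\kappa I$ whp. The failure probability given a typical $\z$ is exponentially small, so this also holds simultaneously with any one row deleted.

For $s$ near $1$ let $u=1/s-\beta d\,\mE f_{t,s}$, which is near $\lambda$. By (\ref{eq:sc}), $N^{-1}\tr(Y'+uI)^{-1}\rightarrow s$. Let $T=W(Y'+uI)^{-1}W^T/N$. The Sherman--Morrison formula and concentration give $T_{ll}=s/(1+s(\D_t)_{ll})+o(1)$, uniformly in $l$. Random sign changes of the rows of $W$ preserve $Y'$ and the law of $W$. Over these signs, the off-diagonal part of $\z^T\D_tT\D_t\z$ has mean zero and variance $O(\|\z\|_\infty^4\|T\|_F^2)=O(N\log^2N)$. So the Schur complement of $Y'+uI$ in $Y_t+uI$ satisfies
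\[
u+t_1+\frac1N\z^T(\D_t-\D_tT\D_t)\z\longrightarrow u+t_1+\beta\mE R^2f_{t,s}.
\]
At $t=0$ and $s=1$ the limit is zero, by the first identity in (\ref{eq:stein}) with $g=f_{0,1}\omega$. Its $s$-derivative there is $-\Delta_1-\beta\mE R^2f_{0,1}^2<0$. It therefore has a smooth root $s=s(t)$. The sign of the Schur complement decides whether $Y_t+uI\succ0$, so at this root
\[
\lambda_{\min}(Y_t)\longrightarrow-u=\mu^2\big(t_1+\beta\mE R^2f_{t,s}\big)+r^2\big(\beta d\,\mE f_{t,s}-1/s\big).
\]
At $t=0$ and $s=1$, the $s$-derivative of the last expression is $r^2-\beta\mE\|g\|^2=0$. The gradient of the limit at $t=0$ is therefore $(\mu^2,\beta\mE\|g\|^2)=(\mu^2,r^2)$.

Let $\x$ be a bottom eigenvector of $Y_0$. For $t_1,t_2$ of either sign,
\[
\lambda_{\min}(Y_t)\leq\lambda_{\min}(Y_0)+t_1\mu_\x^2+t_2\|\g\|^2/N .
\]
It follows that $\mu_\x^2\rightarrow\mu^2$ and $s_\x\rightarrow1$. Also $\lambda_\x=-\lambda_{\min}(Y_0)\rightarrow\lambda$, and the traces in (\ref{eq:margins}) converge by the law of large numbers. So $\x$ is admissible. The gap follows by interlacing with $Y'$.
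\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:track}]
We construct by induction points $\x_j$ that satisfy the hypothesis of Lemma \ref{lem:typ} at $\tau=j/J$. Lemma \ref{lem:start} provides $\x_0$. Given $\x_j$, consider $|\tau'-\tau|\leq1/J$ and $\|\x'-\x_j\|\leq2\rho$. Primes mark the data at $(\tau',\x')$.

Let $S$ consist of the indices between $k$ and $k'$, those with $\|\p_i\|+R_i>L$, and those with $\|A_i(\x'-\x_j)\|>\sqrt\rho$. Then
\[
|S|\leq|k-k'|+4C_0^2N(L^{-2}+\rho).
\]
Choose $L$ large, then $\rho$ small and $J$ large, so that $|S|\leq\eta N$. Outside $S$, the blocks of $\D'$ and $\D$ are uniformly close, by continuity on compact sets. Inside $S$, the blocks of $\D'$ dominate those of $\D^S$. Further, $\nabla\ell$ is Lipschitz, and by (\ref{eq:ui}) and $\dev(\x_j)\rightarrow0$ the $\|\p_i\|^2$ are uniformly integrable. So $\|\g'-\g\|/\sqrt N$ and $|\lambda_{\x'}-\lambda_{\x_j}|$ are small. The tangent spaces differ by $O(\rho)$. In the limit $N\rightarrow\infty$, all these errors tend to zero with $\rho$ and $1/J$, uniformly in $\tau$.

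Since $H^S_{\x_j}\succeq\kappa I$, there is thus a fixed $\rho$ for which the Hessians of $F_j$ and $F_{j+1}$ are at least $\kappa/2$ within distance $2\rho$ of $\x_j$. Taking $\x'=\x_j$ shows that $\|\grad F_{j+1}(\x_j)\|$ is arbitrarily small when $J$ is large. Strong convexity gives a critical point $\x_{j+1}$ of $F_{j+1}$ arbitrarily close to $\x_j$. The same estimates, applied at this smaller distance, show that its overlap, its value of $s$, and its first two margins are arbitrarily close to those of $\x_j$. So $\x_{j+1}$ is admissible at $(j+1)/J$. As $J$ does not depend on $N$, the induction is complete.
\end{proof}

\subsection{Algorithmic implications}\label{sec:alg}

The gradients and Hessians of the $F_j$ are whp bounded by a constant independent of $J$. Take $\rho'$ so small that $F_j(\x)-F_j(\x_j)<\kappa\rho^2/16$ within distance $2\rho'$ of $\x_j$. By strong convexity, the reverse inequality holds at distances between $\rho/2$ and $\rho$. Hence \emph{any} sequence that starts within $2\rho'$ of $\x_j$, does not increase $F_j$, and has steps of length at most $\rho/2$ stays in a region where $\x_j$ is the only critical point.

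For a small constant $\gamma_0$, (\ref{eq:gd}) is such a method. It is a geodesic gradient step whose step size is comparable to $\gamma_0$, so it reduces $F_j(\x)-F_j(\x_j)$ by a constant factor. For $j=0$ it is the power method, and a random start whp has overlap at least $1/N$ in absolute value with $\x_0$. All the objectives are even. So after $C\log N$ steps per stage, the output is within $o(1)$ of $\pm\x_J$, and
\begin{equation}\label{eq:out}
\ip{\hat\x}{\xb}^2\rightarrow\mu_1^2\quad\mbox{in probability}.
\end{equation}

\section{The critical rank}\label{sec:rank}

\subsection{Monotonicity of $\Psi(q)/q$}

\begin{theorem}\label{thm:rank}
For all $d$ we have $\Psi\leq1$, $\Psi(q)/q\rightarrow2$ as $q\rightarrow0$, and $\Psi(q)\rightarrow1$ as $q\rightarrow1$. If $d\geq3$, then $(\Psi(q)/q)'<0$ on $(0,1)$. If $d\leq2$, then $(1-\Psi(q))/(1-q)\rightarrow\infty$ as $q\rightarrow1$.
\end{theorem}

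\begin{proof}
Symbols introduced in this proof are local to it. Let $B=Z'/Z$. From $Z''+(d-1)Z'/h=Z$ we get
\begin{equation}\label{eq:ric}
B'=1-B^2-(d-1)B/h>0,
\end{equation}
where positivity holds because $B'$ is a variance. With $h=\mu R\|\omega\|/v$, one has $\mE[z|\omega,R]=RB(h)\omega/\|\omega\|$. Therefore $\Psi=(\mE R^2B^2-dq)/v$.

The pair $(R_0,R_1)=(R,\|\omega\|)/\sqrt v$ has density $v^{d/2}Z(\mu R_0R_1)$ relative to two independent $\chi_d$ variables. We denote expectation under the independent law by $\mE_0$. Substitute $R_0^2=he^{\theta}/\mu$ and $R_1^2=he^{-\theta}/\mu$, and integrate over $\theta$. This shows that $h$ has density proportional to $h^{d-1}Z(h)k(h)$, where $k(h)=K_0(h/\mu)$ is a modified Bessel function, and that $\mE[R_0^2|h]=-hk'/k$. Integration by parts gives, for $f=1$, $B^2$, and $B'$,
\[
\mE[R^2f(h)]/v=\mE[(d+hB)f+hf'] .
\]
The choice $f=1$ gives $\mE[hB]=dq/v$. The other two choices, with (\ref{eq:ric}) and its derivative, give
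\begin{equation}\label{eq:psirep}
\Psi=\mE[B^2+hBB'],\qquad 1-\Psi=\mE[R^2B']/v=v^{d/2}\,\mE_0[R_0^2Z(h)B'(h)].
\end{equation}
Thus $\mE B^2\leq\Psi\leq1$, which gives the limit at $q=1$. The limit at $q=0$ follows from $B\sim h/d$ and dominated convergence.

\topic{The case $d\leq2$:} By (\ref{eq:psirep}), $(1-\Psi)/v$ is a constant multiple of
\[
v^{d/2-1}\int_0^\infty t^dK_1(t)(ZB')(\mu t)\,dt .
\]
For $d=1$, the prefactor diverges and the integral stays bounded away from zero. For $d=2$ and $\mu=1$, the integrand is asymptotic to a multiple of $1/t$, so Fatou's lemma applies.

\topic{The case $d=3$:} Now $Z=\sinh(h)/h$ and $B'=h^{-2}-\sinh^{-2}h$. Since $\mE\|\omega\|^{-2}=1$, the term $h^{-2}$ contributes $v/q$ to $1-\Psi$. The other term contributes $-(v^{3/2}/q)\,\mE_0[R_1^{-2}h/\sinh h]$. The weight $R_1^{-2}$ turns a $\chi_3$ variable into a $\chi_1$ variable. Let $X$ be a product of independent $\chi_1$ and $\chi_3$ variables. Then
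\[
\Psi=1-\frac vq+\frac{v^{3/2}}q\,e(q),\qquad e(q)=\mE\frac{\sqrt qX}{\sinh(\sqrt qX)}=\mE\prod_{j\geq1}\Big(1+\frac{qX^2}{\pi^2j^2}\Big)^{-1}.
\]
The function $e$ is completely monotone, with $e(0)=1$ and $e'(0)=-\mE X^2/6=-1/2$. Using $1-q/2-\sqrt v=(1-\sqrt v)^2/2$, we obtain
\[
\frac{\Psi(q)}q=1+v^{3/2}\int_0^1(1-t)e''(tq)\,dt+\frac{v^{3/2}}{2(1+\sqrt v)^2}.
\]
The middle term is nonincreasing in $q$, and the last term has a negative derivative.

\topic{The case $d\geq4$:} Write $\dot f=hf'$, and define
\[
b=hB,\quad V=\frac{\dot b}{h^2},\quad u=\frac hB,\quad U=\frac{\dot u}{h^2},\quad P_1=h^{d-1}Z',\quad P_2=\int_0^h\frac{P_1(t)}t\,dt,\quad T=\frac{P_1}{P_2}.
\]
We have $P_1'=h^{d-1}Z$ and $(hk')'=hk/q$. Two integrations by parts give $\int h^{d-1}Zk=q^{-1}\int hP_2k$. The boundary terms vanish because $\mu<1$. The first formula in (\ref{eq:psirep}) becomes
\[
\frac{\Psi(q)}q=\frac{\int VT\,hP_2k\,dh}{\int hP_2k\,dh}.
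\]
Its $\mu$-derivative is the covariance of $VT$ and $\partial_\mu\log k$ under the weight $hP_2k$. With $t=h/\mu$, we have $\mu\,\partial_\mu\log k=tK_1(t)/K_0(t)$. This is strictly increasing, since its derivative is $t(K_1^2/K_0^2-1)$. So it suffices to show that $VT$ is strictly decreasing.

Set $\Gamma_1=\dot T/T=u-T$ and $\Gamma_2=-\dot V/V$. We prove that
\begin{equation}\label{eq:sep}
\Gamma_1<\xi<\Gamma_2\quad\mbox{for }h>0,\qquad\mbox{where}\quad \xi=\frac{h^2}{h^2+a^2},\quad a=\frac{d+1}2 .
\end{equation}
Put $\Sigma=u-\frac{d-1}2$, $S=\sqrt{h^2+(d-1)^2/4}$, and $e=1-\xi$. Then $h^2+a^2=S^2+d$ and $\dot\xi=2\xi e$. By (\ref{eq:ric}), $\dot b=h^2-b^2-(d-2)b$ and $\dot u=h^2+du-u^2$. Differentiating again gives
\[
\dot U=2-(2\Sigma+1)U,\qquad \Gamma_2=2b+d-\frac2V,\qquad \dot\Gamma_1=h^2U-T\Gamma_1,\qquad \dot\Gamma_2=2h^2V-\frac{2\Gamma_2}V .
\]
At $h=0$ we have $u=T=d$, $U=2/(d+2)$, and $V=2/d$. So $\Gamma_1\sim2h^2/(d+2)^2$ and $\Gamma_2\sim4h^2/(d(d+2))$, and (\ref{eq:sep}) holds for small $h$.

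We need three bounds. First, $B'>0$ is equivalent to each of the inequalities in $b+\frac{d-1}2<S<\Sigma$. Second, $U$ cannot reach zero, so $\Sigma\geq a$. Third, $\Sigma U<1$. This last bound holds at $h=0$, and at a first point with $\Sigma U=1$ we would have $h(\Sigma U)'=h^2/\Sigma^2-1<0$, which is impossible.

Suppose that there is a first $h>0$ with $\Gamma_1=\xi$. Since $d\leq a^2\leq\Sigma^2$, we have $e\geq a^2/(2\Sigma^2)$. At this point,
\[
\frac{\dot\xi-\dot\Gamma_1}{\xi}=2e+u-\xi-(S^2+d)U>\frac{d-3}2+3e-\frac d\Sigma\geq\frac{\sqrt{3(d-3)}\,a-d}{\Sigma}>0 .
\]
The second inequality is AM--GM, and the last uses $d\geq4$. This contradicts first contact from below.

Suppose that there is a first $h>0$ with $\Gamma_2=\xi$. There $X\triangleq1/V=b+\frac{d-1}2+\frac e2<S+\frac e2$, so
\[
X\,\frac{\dot\Gamma_2-\dot\xi}{2\xi}=S^2+d-X^2-eX>d-2Se-\tfrac34e^2 .
\]
The right side is nonnegative. Indeed, $4S^2e^2=(d+1)^2e-4de^2$, and therefore
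\[
\big(d-\tfrac34e^2\big)^2-4S^2e^2\geq d^2-(d+1)^2e+\tfrac52de^2\geq\frac d2-1>0 .
\]
Here the middle expression is decreasing for $e\in[0,1]$, because $(d+1)^2\geq5d$. This contradicts first contact from above. So (\ref{eq:sep}) holds, and $h(\log VT)'=\Gamma_1-\Gamma_2<0$.
\end{proof}

Theorem \ref{thm:rank} proves the first assertion of Theorem \ref{thm:main}.

\subsection{A stable path for $d\geq3$}\label{sec:path}

We use two identities for the Gaussian channel $Y=\sqrt\gamma X+w$ \cite{GSV,PP}:
\begin{equation}\label{eq:immse}
\frac{d}{d\gamma}I(X;Y)=\frac12\mE\tr\Cov(X|Y),\qquad \frac d{d\gamma}\mE\tr\Cov(X|Y)=-\mE\tr\Cov(X|Y)^2 .
\end{equation}
We apply them with $X=z$ and $Y=\omega/r$, with or without conditioning on $R$. Then $\gamma=q/v$ and $d\gamma/dq=v^{-2}$.

\begin{lemma}\label{lem:path}
Let $d\geq3$ and $0<q_1<q_d(\delta)$. There is a stable path of potentials of the form (\ref{eq:pot}) with $\mu_1^2=q_1$.
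\end{lemma}

\begin{proof}
We first take $\Xi=a\Theta_c$ and write $\pi=\nabla\Theta_c$. The second equation in (\ref{eq:bal}) reads
\begin{equation}\label{eq:quad}
a^2\mE\|\pi\|^2-a\Big(\mE\ip\pi\omega+\frac{\mE\ip\pi z}\mu\Big)+d=0 .
\end{equation}
We let $a$ be the larger root and define $\beta$ by the first equation in (\ref{eq:bal}). The product formula for Bessel functions gives $\log Z(h)=\sum_l\log(1+h^2/j_l^2)$ with real $j_l$. So $\Theta_c$ is smooth for $c\in[0,1)$, with derivatives of polynomial growth. The coefficients of (\ref{eq:quad}) are therefore smooth in $(\mu,c)$ and even in $\mu$, including at $\mu=0$.

\topic{The curve $c=\mu^2=q$:} Here $\pi=\mE[z|\omega,R]/\mu$, and (\ref{eq:quad}) factors as $(a-1)(a\mE\|\pi\|^2-d)=0$. Since $\mE\|\pi\|^2=d+v\Psi/q$, the larger root is $a=1$. It is simple, also in the limit $q=0$. With $C=\Cov(\tw|\omega,R)$ we find
\[
g=-\frac r\mu\mE[\tw|\omega,R],\qquad \zeta=\tw-\mE[\tw|\omega,R],\qquad Q=I-C,\qquad \beta=\frac q{\Psi(q)} .
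\]
Hence $\mE\zeta^TQ\zeta=\mE\tr(Q-Q^2)$, and (\ref{eq:stein}) gives $\Delta_2=\Delta_1$. We have $\mE\tr C=d-\Psi$ and $\Cov(z|\omega,R)=vC$. The second identity in (\ref{eq:immse}) gives $\mE\tr C^2=d-\Psi+v\Psi'$, so $\mE\tr Q^2=\Psi+v\Psi'$. By Theorem \ref{thm:rank},
\begin{equation}\label{eq:nish}
\Delta_1=\Delta_2=v\Big(1-\frac{q\Psi'(q)}{\Psi(q)}\Big)>0 .
\end{equation}

\topic{Joining this curve to $c=0$:} Near $(\mu,c)=(0,0)$, the functions $a,\beta,\Delta_1,\Delta_2$ are smooth and even in $\mu$. At the origin $a=1$ and $\beta=1/2$. By balance,
\[
\Delta_1=\mu^2+\beta\mE\big[\|g\|^2-\tr Q^2\big].
\]
Write $g=f\omega+g_1$, where $f=1-aR^2/d$ and $g_1=O(c)$. At $\mu=0$, the variables $\omega$ and $R$ are independent. Gaussian integration by parts then cancels the terms of order zero and one in $g_1$, so $\Delta_1(0,c)=O(c^2)$. At $c=0$, the expectation equals $\mu^2\mE f^2(R^2-d)$, and $\mE f^2(R^2-d)\rightarrow8/d$ as $\mu\rightarrow0$. Therefore
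\[
\Delta_1=(1+4/d)\mu^2+O(c^2+c\mu^2+\mu^4).
\]
Differentiating $\beta\mE\ip g\tw=-\mu r$ at $\mu=0$ gives $\beta\mE[z^TQz-\ip g\omega]=-1$. By (\ref{eq:stein}), this says that $\Delta_2(0,c)=0$. Since $\Delta_2=\Delta_1$ when $c=\mu^2$, the same expansion holds for $\Delta_2$. So for a small enough $q_0\in(0,q_1)$, both are positive on the segment $\mu^2=q_0$, $0\leq c\leq q_0$.

\topic{Smoothing:} Take $c=\tau q_1$ and $\mu^2=\max(c,q_0)$. For $c\leq q_0$, the value of $\beta$ is close to $1/2<\delta$. For $c\geq q_0$, we have $\beta\leq q_1/\Psi(q_1)<\delta$. Now replace $\pi$ by $\nabla\Theta_c(\omega,\min(R,1/\epsilon))+\epsilon\omega$, and define $a$ and $\beta$ as before. The new triples are exactly balanced. As $\epsilon\rightarrow0$, all the expectations involved converge uniformly in $\tau$. So for small $\epsilon$, the root stays simple, $\beta<\delta$, and (\ref{eq:stab}) holds. For bounded $R$ and $c\leq q_1$, the second and third derivatives of $\Theta_c$ are bounded, being bounded multiples of cumulants of a unit vector. Also $\nabla^2\Xi\succeq a\epsilon I$, and $\Xi$ is quadratic at $c=0$. The path is therefore stable.
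\end{proof}

Lemma \ref{lem:path} and (\ref{eq:out}) prove Theorem \ref{thm:main}(i).

\subsection{Ranks one and two}\label{sec:low}

\begin{lemma}\label{lem:low}
For $d\leq2$ there are $\delta_*>1$ and $q_*<1$ such that, if $\delta<\delta_*$, no stable path has $\mu_1^2\geq q_*$.
\end{lemma}

\begin{proof}
The vector $g$ is a function of $(\omega,R)$. So (\ref{eq:bal}), (\ref{eq:stein}), and Cauchy--Schwarz give $q\leq\beta\Psi(q)$ for every balanced triple. At $\tau=0$ we have $g=f(R)\omega$, and the same argument gives
\[
1\leq\beta r^2\,\mE\frac{(R^2-d)^2}{\mu^2R^2+r^2d}.
\]
For $\beta\leq2$, the right side tends to zero with $r$. Thus $\mu_0^2$ is bounded away from $1$ when $\delta\leq2$. By Theorem \ref{thm:rank}, we can choose $q_*$ above this bound with $\Psi(q_*)<q_*$. A path that ends at or above $q_*$ passes through $q_*$. Take $\delta_*=\min(2,q_*/\Psi(q_*))$.
\end{proof}

\section{Exact recovery and optimality}\label{sec:opt}

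\subsection{The final phase}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix a unit vector $\be$ and let $t=\ip\be\xb$. By polarization, $\ip{\z_i}{A_i\be}$ is distributed as $\frac{1+t}2X-\frac{1-t}2X'$, with $X,X'$ independent $\chi^2_d$ variables. Its density is at most $1$. Hence
\[
\mP\Big(\sum_{i\leq m}|\ip{\z_i}{A_i\be}|\leq\varepsilon m\Big)\leq\frac{(2\varepsilon m)^m}{m!}\leq(2e\varepsilon)^m .
\]
The sum is whp $C_0^2N$-Lipschitz in $\be$. A net of mesh $\varepsilon/(2C_0^2)$ has at most $(C/\varepsilon)^N$ points. Since $\delta>1$, a union bound succeeds for small $\varepsilon$. So there is $\kappa_0\in(0,1)$ such that whp
\[
\frac1N\sum_{i\leq m}|\ip{\z_i}{A_i\be}|\geq\kappa_0\|\be\|\qquad\mbox{for all }\be\in\mR^N.
\]
Now let $\be=\x-\xb$ with $\|\be\|\leq\kappa_0/(4C_0^2)$. We use the two identities
\[
\|A_i\x\|^2-y_i=2\ip{\z_i}{A_i\be}+\|A_i\be\|^2=2\ip{A_i\x}{A_i\be}-\|A_i\be\|^2 .
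\]
The first gives $f_1(\x)\geq\kappa_0\|\be\|$. The second gives $\ip\bxi\be\geq f_1(\x)-C_0^2\|\be\|^2\geq\frac34f_1(\x)$. Also $\|\bxi\|\leq4C_0^2$. After one step of (\ref{eq:polyak}), the squared error is therefore at most
\[
\|\be\|^2-\frac{f_1(\x)^2}{2\|\bxi\|^2}\leq\Big(1-\frac{\kappa_0^2}{32C_0^4}\Big)\|\be\|^2 .
\]
The same holds around $-\xb$. For $q$ close to $1$, part (i) whp places $\hat\x$ in one of these two balls.
\end{proof}

\subsection{No estimator does better}

The idea is to predict each measurement from the earlier ones. Descent already predicts as well as is possible in total, so no estimator can improve on it at any stage.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
We may assume that $\delta<1$. Let $P_q(R|\omega)$ be the conditional density of $R$ in (\ref{eq:scalar}), and let $L(q)=\mE\log P_q(R|\omega)$. Up to a constant, $L$ equals $I(R;\omega)=I(z;\omega)-I(z;\omega|R)$. So (\ref{eq:immse}) gives $L'=\Psi/(2v)>0$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}(R|\omega)\leq v$, and hence $L\geq-\frac12\log(2\pi ev)$.

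Let $q_1<1$ and $\delta_1=q_1/\Psi(q_1)$, so that $0<1-\delta_1\leq1-q_1$. Integration by parts yields
\begin{align}
\int_0^{\delta_1}L(q_d(t))\,dt&=\delta_1L(q_1)-\int_0^{q_1}\frac{q\,dq}{2(1-q)}\nonumber\\
&\geq-\frac{\delta_1}2\log(2\pi e)+\frac{q_1}2+\frac{1-\delta_1}2\log(1-q_1)\ \longrightarrow\ -\frac12\log(2\pi)\qquad(q_1\rightarrow1).\label{eq:area}
\end{align}

\topic{A better estimator gives a better predictor:} Suppose that (iii) fails. Along a subsequence, the squared overlap of $\hat\x$ converges in law, and the limit has a support point $q'>q_d(\delta)$. By mixing $\hat\x$ with an independent random direction, we may assume that $q'<1$. Put
\[
\delta'=\frac{q'}{\Psi(q')}>\delta,\qquad c_0=\int_\delta^{\delta'}\big(L(q')-L(q_d(t))\big)dt>0 .
\]
Take $q_1>q'$ close to $1$. Extend the data to $k=\lfloor\delta_1N\rfloor$ independent measurements, and write $\bR=(R_1,\dots,R_k)$. Split the indices into finitely many consecutive batches, one of which is $m<i\leq\delta'N$. In that batch set $\x^{[i]}=\hat\x$ and $q^{[i]}=q'$.

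In any other batch, starting at $tN$, take $q^{[i]}$ slightly below $q_d(t)$. Let $\x^{[i]}$ be the output of part (i) for this target, computed from the measurements before the batch. If $t\leq1/2$, take $q^{[i]}=0$, for which no estimate is needed. Given the matrices and the internal randomness of the estimators,
\[
\mathsf Q(\bR)=\prod_{i\leq k}P_{q^{[i]}}\big(R_i\,\big|\,A_i\x^{[i]}\big)
\]
is a probability density in $\bR$.

The matrices of each batch are independent of $\xb$ and of the estimate used in that batch. The mean of each log factor is continuous in the true squared overlap. Every neighborhood of $q'$ contains $\ip{\hat\x}\xb^2$ with probability bounded away from zero. Take the other batches short enough. By the law of large numbers and (\ref{eq:area}),
\begin{equation}\label{eq:lowQ}
\liminf\mP\big(\mathsf Q(\bR)\geq T\big)>0,\qquad T=(2\pi)^{-N/2}e^{c_0N/2}.
\end{equation}

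\topic{No predictor is that good:} Apply part (i) to all $k$ measurements and round the output to a finite net $\{\bv_j\}$. Whp the result is within $\eta$ of $\pm\xb$, where $\eta\rightarrow0$ as $q_1\rightarrow1$. Condition on the matrices and the internal randomness. Let $\nu_j$ be the law of $\bR$ restricted to the event that the output is $\bv_j$ and is $\eta$-accurate. The $\nu_j$ are carried by disjoint sets.

By Plancherel's theorem, $\iint\varphi_\sigma(\bR-\bR')d\nu_jd\nu_j$ increases as $\sigma\downarrow0$. Its limit is $\|f_j\|_2^2$ if $\nu_j$ has a square integrable density $f_j$, and is infinite otherwise. Let $\xb'$ be an independent copy of $\xb$, let $\bR'$ be its measurements, and let $r$ be the sine of the angle between $\xb$ and $\xb'$. Then
\[
\mE\sum_j\|f_j\|_2^2\leq\sup_{\sigma>0}\mE\big[\varphi_\sigma(\bR-\bR'){\bf 1}_{r\leq2\eta}\big].
\]
Given $\xb$ and $\xb'$, the coordinates of $\bR-\bR'$ are iid. Given also $\z_i$, the variable $R_i'/r$ is noncentral chi with parameter $l=R_i\sqrt{1-r^2}/r$. Its density is a constant multiple of $t^{d-1}e^{-(t^2+l^2)/2}Z(lt)$. Since $Z(h)$ is asymptotic to a multiple of $h^{-(d-1)/2}e^h$, the maximum of this density is bounded in $l$ and tends to $(2\pi)^{-1/2}$ as $l\rightarrow\infty$. So $R_i-R_i'$ has density at most $(1+o_\eta(1))/(r\sqrt{2\pi})$.

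On $[0,2\eta]$ the density of $r$ is at most $C\sqrt N\,r^{N-2}$. Since $\delta_1<1$, we get $\mE[r^{-k}{\bf 1}_{r\leq2\eta}]\leq1$ for large $N$. For $q_1$ close enough to $1$, it follows that
\[
\mE\sum_j\|f_j\|_2^2\leq(2\pi)^{-N/2}e^{c_0N/4}.
\]
The set $\{\mathsf Q\geq T\}$ has volume at most $1/T$. By Cauchy--Schwarz,
\[
\mP\big(\mathsf Q(\bR)\geq T\big)\leq o(1)+\Big(\frac1T\,\mE\sum_j\|f_j\|_2^2\Big)^{1/2}\longrightarrow0 .
\]
This contradicts (\ref{eq:lowQ}).
\end{proof}

\section{Conclusion}

For Gaussian measurements of any fixed rank $d\geq3$, the statistical and algorithmic phase diagrams coincide. No estimator correlates with the signal for $\alpha\leq d/2$. Between $\alpha=d/2$ and $\alpha=d$, the optimal squared overlap rises continuously from $0$ to $1$. Above $\alpha=d$ the signal can be recovered exactly. Descent approaches each of these limits in a logarithmic number of steps. The link between the statistics and the landscape is (\ref{eq:nish}): both curvature conditions reduce to the monotonicity of $\Psi(q)/q$, which holds on all of $(0,1)$ exactly when $d\geq3$.

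These results concern the schedule (\ref{eq:obj}) and its local basins. We do not claim that the amplitude loss of \cite{Sto1} has the same transition, or that our objectives have no local minima elsewhere. Likewise, Lemma \ref{lem:low} rules out stable paths for $d\leq2$, and is not a lower bound for all algorithms. Noisy and complex measurements, and the window $m=N+o(N)$, are not treated here.

\end{document}
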